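# Coherence fluctuations obstruct quantum communication in monitored CSS circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit of CNOT gates gains coherence from measurements in one of the $X$ and $Z$ bases and loses it to measurements in the other. When the two are equally frequent the coherence has no drift, and one might expect a coding phase to survive weak monitoring. We show that fluctuations of the coherence work against this. We consider qudits of prime-power dimension $q\ge3$, measured independently in $X$ and $Z$ at arbitrary positive rates. The CSS gates are nonadaptive and include random on-site multipliers, as uniformly random CSS gates do. We bound the quantum capacity by the fluctuations of the coherence of the Choi state. As a result, $L$ qudits purify in time $L^{1+o(1)}$ in every geometry, and this exponent is optimal. On a chain with independent, identically distributed gates, the capacity per site vanishes at late times and the entanglement is sub-volume at all such rates. An area law holds for almost every ratio of the two rates. For qubit chains of random CNOT and identity gates we prove a weaker statement: the late-time capacity per site and the volume-law coefficient tend to zero with the measurement rate, even at exact balance.

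## I. Introduction

A monitored circuit can store quantum information while a finite fraction of its qubits is measured at every step. Below a critical measurement rate, generic circuits are found to have volume-law entanglement [1,2] and to keep an extensive quantum capacity for an exponentially long time [3–5].

Kelly, Poschinger, Schmidt-Kaler, Fisher and Marino [6] asked how much coherence this takes. They treat a circuit as a game in which Alice applies gates to protect a quantum diary while Eve measures. Suppose that Alice applies random CNOTs and Eve measures $X$, $Y$ and $Z$ with relative frequencies $p_x,p_y,p_z$. For very rare measurements, they find that the coherences perform a random walk. Its drift predicts a quantum phase in the wedge $p_y>|p_x-p_z|$, and their simulations at finite rate agree. On the boundary of the wedge the drift vanishes and the coherence remains extensive.

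The wedge touches the line $p_y=0$ at a single point, $p_x=p_z$. On this line every operation is of Calderbank–Shor–Steane (CSS) type. The tip of the wedge is thus the one place where Alice might win a game played entirely with CSS operations, and the drift does not decide the outcome there. We ask whether her diary survives at the tip.

### A. Coherence fluctuations in the communication game

Our main tool is an inequality between capacity and coherence. If information passes through the circuit, then exchanging a $Z$ measurement for an $X$ measurement must have a chance of changing the coherence of the Choi state. This holds at every time step. The resulting fluctuations accumulate, while the coherence itself is bounded, so the capacity must decay.

We prove the inequality for prime-power dimension $q\geq3$, with nonadaptive CSS gates that include random on-site multipliers. For any positive rates of $X$ and $Z$ measurement, it has two consequences.

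- In every geometry, the diary is lost within time $L^{1+o(1)}$ (Theorem 1).
- On a chain with independent, identically distributed gates, there is no volume-law phase at any rate. For almost every $p_x$, the chain obeys an area law and purifies in logarithmic time (Theorem 2).

For qubit chains with random CNOT and identity gates, a different argument bounds the late-time capacity per site by $O(1/\sqrt{\log(1/p_m)})$, where $p_m>0$ is the measurement rate (Theorem 3). This includes the tip. The capacity per site equals one at $p_m=0$, so it is discontinuous there. We do not prove that it vanishes exactly for qubits.

### B. Perspectives on hybrid circuit dynamics

**Circuits without a coding phase.** The closest earlier work is that of Ippoliti et al. [7]. They conjectured, from simulations of measurement-only chains, that a bipartite frustration graph obstructs a volume-law phase. Our measurements also split into two commuting families, and we prove such an obstruction for a class of hybrid circuits. We do not settle their conjecture for their own ensembles.

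The closest rigorous result is due to Fidkowski, Haah and Hastings [8]. They showed that $L$ free-fermion modes under Haar-random Gaussian unitaries purify after about $L^2$ measurements. Theorem 1 gives $L^{2+o(1)}$ measurements for a strongly interacting class of circuits, with no assumption on the entangling gates beyond the CSS form.

**Random fields.** The $X$-classical and $Z$-classical phases of Ref. [6] behave like the two phases of a ferromagnet. A coding phase requires their coexistence, and Eve's random choice of basis acts as a random field. On a chain, our result is therefore an instance of the Imry–Ma effect [9,10].

Appendix A follows the scheme of Aizenman and Peled [11] for the random-field Ising model. Their bound on the surface tension uses local spin variables, which we lack, and Lemma 1 below replaces it. Exponential decay is known for that model [12], but we use a different argument. It borrows the idea that a function determined by few of its inputs has small linear Fourier coefficients [13].

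## II. Coherence in monitored CSS dynamics

### A. Random hybrid circuit model

Let $F=\mathbb F_q$. Each of $L$ qudits has a $Z$ basis $\{|a\rangle:a\in F\}$, and its Fourier transform is the $X$ basis. A *CSS gate* on $n$ qudits is a map $|a\rangle\mapsto|ga\rangle$ with $g\in GL_n(F)$. It permutes both bases, so it preserves both coherences. For $q=2$ these gates are the CNOT circuits.

Each of $T$ time steps has three parts.

1. Alice applies a CSS gate to the $L$ qudits.
2. Each qudit receives an independent uniform multiplier $|a\rangle\mapsto|\lambda a\rangle$, with $\lambda\in F\setminus\{0\}$.
3. Eve measures each qudit independently, in $X$ with probability $p_mp_x$ and in $Z$ with probability $p_mp_z$.

Here $p_x+p_z=1$. Throughout we assume

$$\gamma:=p_mp_xp_z>0 .$$

Alice's gates are independent of parts 2 and 3, but she may use the whole record to decode at the end. The multipliers are trivial for qubits. When Alice's gates are uniformly random, the multipliers are absorbed into them.

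By the *chain* we mean a ring of even length $L$ with brickwork layers of two-site gates, drawn independently from a fixed law $\nu$ on $GL_2(F)$. This is a layered version of the model of Ref. [6].

Entropies are in base $q$. As in Ref. [6], the capacity $\mathcal C$ is the entropy left at time $T$ by a maximally mixed input. For an interval $A$ of the chain with $1\le|A|\le L/2$, let $S(A)$ be the upper limit, as $T\to\infty$, of its mean entanglement entropy. The initial state is irrelevant here, because eventually every qudit is measured in the same step.

### B. CSS state tools

We use the standard description of CSS circuits by linear algebra [14]. A subspace $V\subset F^n$ defines a state $|V\rangle\propto\sum_{a\in V}|a\rangle$. Its relative entropies of coherence [15] are $C_z=\dim V$ and $C_x=n-\dim V$. If the coordinates are split as $F^n=E_1\oplus E_2$, with projections $\pi_1,\pi_2$, its entanglement entropy is

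$$\operatorname{rk}V=\dim\pi_1V+\dim\pi_2V-\dim V .$$

We also view $V$ as a linear relation, which sends a subspace $U\subset E_1$ to

$$V(U)=\{b:(a,b)\in V\text{ for some }a\in U\}.$$

Then $\operatorname{rk}V=\dim V(E_1)/V(0)$. We use two elementary facts.

- **(R1)** If $U\subset U'$, then $V(U)\subset V(U')$ and $\dim V(U')/V(U)\le\dim U'/U$.
- **(R2)** Always $V(0)\subset V(U)\subset V(E_1)$. So as $U$ varies, $\dim V(U)$ stays in an interval of length $\operatorname{rk}V$.

A *slot* is one qudit at one time, during parts 2 and 3 of a step. It imposes one of three nested relations on its incoming and outgoing values:

$$\underbrace{\{(0,0)\}}_{Z\text{ measured}}\ \subset\ \underbrace{\{(a,\lambda a):a\in F\}}_{\text{not measured}}\ \subset\ \underbrace{F^2}_{X\text{ measured}} .\tag{1}$$

A *network* is a piece of the circuit made of gates and slots. A *flow* assigns a field element to each wire segment, so that each gate maps its inputs to its outputs and each slot satisfies (1). Let $B_\Lambda$ be the space of values taken by flows on the open legs of a network $\Lambda$. For the whole circuit we write $B\subset F^L\oplus F^L$.

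Measuring qudit $i$ of $|V\rangle$ in $Z$ leaves $|V\cap\{a_i=0\}\rangle$, up to a Pauli operator. By Fourier duality, measuring it in $X$ leaves $|V+Fe_i\rangle$, up to a Pauli operator. These are the actions of the relations (1). Hence, for every possible record, the Choi state is $|B\rangle$ up to a Pauli operator. Its entanglement and its coherence are

$$\mathcal C=\operatorname{rk}B,\qquad G:=C_z(|B\rangle)=\dim B\in[0,2L].$$

Each Kraus operator has rank $q^{\mathcal C}$, so no choice of input transmits more than $\mathcal C$ qudits.

### C. Response of the coherence to one measurement

The *response* of a slot $e$ in a network $\Lambda$ is

$$\delta_e^\Lambda=\dim B_\Lambda(e\to X)-\dim B_\Lambda(e\to Z),$$

where the arrows set the slot to the indicated measurement. The space $B_\Lambda$ is the image of the slot's relation under the relation defined by the rest of the network. By (R1), it is increasing in each slot, and $0\le\delta_e^\Lambda\le2$. For the same reason,

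$$\delta_e^{\Lambda'}\le\delta_e^\Lambda\qquad\text{when }\Lambda\subset\Lambda'.\tag{2}$$

Define

$$\sigma_e=\frac{\mathbf 1[e\text{ measured in }X]}{p_mp_x}-\frac{\mathbf 1[e\text{ measured in }Z]}{p_mp_z}.$$

These variables are independent, with mean zero and variance $1/\gamma$. For $G=\dim B_\Lambda$ we have $\mathbb E[G\sigma_e]=\mathbb E\delta_e$, so Bessel's inequality gives

$$\operatorname{Var}G\ge\gamma\sum_e(\mathbb E\delta_e)^2.\tag{3}$$

To *tilt* a set $\Sigma$ of slots by $u$ is to replace $(p_x,p_z)$ by $(p_x+u,p_z-u)$ on $\Sigma$. The likelihood ratio is $\rho_u=\prod_{e\in\Sigma}(1+up_m\sigma_e)$. Differentiating one slot at a time, and using independence, gives

$$\partial_u\mathbb E_uG=p_m\sum_{e\in\Sigma}\mathbb E_u\delta_e,\qquad \mathbb E\rho_u^2\le e^{u^2|\Sigma|/\gamma}.\tag{4}$$

## III. Communication in any geometry

### A. Capacity forces a response

A *cut* of a network is a set of slots $e_1,\dots,e_N$ that join two otherwise disconnected parts, $\Omega$ and $\Omega^c$. The cut divides the open legs into two groups, and $\operatorname{rk}B$ will refer to this division.

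Let $q\ge3$ and fix $\mu\in F\setminus\{0,1\}$. To *twist* a slot of the cut is to multiply its $\lambda$ by $\mu$ if it enters $\Omega$, and by $\mu^{-1}$ if it leaves $\Omega$. Measured slots are unaffected.

**Lemma 1.** *Let $q\ge3$, and let $\omega_j$ be the configuration after $e_1,\dots,e_j$ have been twisted. Then*

$$\operatorname{rk}B(\omega_0)\le\sum_{j=1}^N\delta_{e_j}(\omega_{j-1}).$$

*In particular, $\mathbb E\operatorname{rk}B\le\sum_j\mathbb E\delta_{e_j}$, and the same holds under any tilt.*

*Proof.* Write $B_j=B(\omega_j)$. Multiplying all values in $\Omega$ by $\mu$ maps the flows of $\omega_0$ bijectively to those of $\omega_N$. Hence

$$B_N=\{(\mu a,b):(a,b)\in B_0\}.$$

Since $\mu\ne1$, we get $B_0+B_N=\pi_1B_0\oplus\pi_2B_0$. This space has dimension $\dim B_0+\operatorname{rk}B_0$.

On the other hand, $B_{j-1}$ and $B_j$ both lie between the two spaces obtained by setting $e_j$ to $Z$ and to $X$. Adding $B_j$ to $B_0+\dots+B_{j-1}$ therefore raises the dimension by at most $\delta_{e_j}(\omega_{j-1})$. Summing over $j$ proves the first claim. The multipliers are uniform, so each $\omega_j$ has the law of $\omega_0$, which proves the second. $\square$

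### B. Lifetime of the diary

**Theorem 1.** *Let $q\geq3$, and let Alice's nonadaptive CSS gates be arbitrary, local or not. Then*

$$T\,\mathbb E\mathcal C\le\frac1{p_m}\frac{\partial\,\mathbb EG}{\partial p_x},\qquad T\,(\mathbb E\mathcal C)^2\le\frac L\gamma\operatorname{Var}G,\tag{5}$$

*where $p_m$ and the gates are held fixed in the derivative. Moreover,*

$$\int_0^1\frac{\mathbb E\mathcal C}{L}\,dp_x\le\frac2{p_mT},\qquad \frac{\mathbb E\mathcal C}{L}\le\sqrt{\frac L{\gamma T}},\tag{6}$$

*and for every integer $j\geq0$,*

$$\mathbb E\mathcal C\le L\,3^{-j(j-1)/4}\qquad\text{whenever }T\ge3^j\lceil L/\gamma\rceil.\tag{7}$$

Thus $\mathcal C=0$ with high probability after $\gamma^{-1}Le^{O(\sqrt{\log L})}$ steps.

*Proof.* The $L$ slots of each time step form a cut between input and output. By Lemma 1, their mean responses sum to at least $\mathbb E\mathcal C$. Inserting this into (4), and into (3) with the Cauchy–Schwarz inequality, gives (5). Since $0\le G\le2L$, we obtain (6).

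Let $k(T)$ be the maximum of $\mathbb E\mathcal C$ over Alice's gates. It is nonincreasing by (R1). Divide a circuit of $3T$ steps into thirds, with relations $B^{(1)},B^{(2)},B^{(3)}$, and condition on the outer two.

The space $B$ is the image of $B^{(2)}$ under $B^{(1)}\oplus B^{(3)}$, with the legs facing the middle read as inputs. By (R2), $G$ lies in an interval of length $\operatorname{rk}B^{(1)}+\operatorname{rk}B^{(3)}$. Its conditional standard deviation is at most half of this length. The proof of (5) applies conditionally to the $T$ middle steps, and averaging gives

$$k(3T)\le\sqrt{\frac L{\gamma T}}\;k(T).$$

Iterating from $k(\lceil L/\gamma\rceil)\le L$ proves (7). $\square$

The exponent of $L$ cannot be improved. Take $p_x=p_z$, a fixed $p_m\le1/10$, and independent uniform gates in $GL_L(F)$. Follow two nested input subspaces of dimensions $\lfloor L/3\rfloor$ and $\lfloor2L/3\rfloor$.

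Except with exponentially small probability, a step measures at most $L/8$ qudits. A uniform subspace of dimension between $L/5$ and $4L/5$, and its orthogonal complement, then contain no nonzero vector supported on those qudits, again with exponentially small exceptions. In this range, each step changes both dimensions by the number of $X$ measurements minus the number of $Z$ measurements. This is the walk of Ref. [6].

By Kolmogorov's inequality, the walk stays within $L/10$ of its start for $T\le L/(200p_m)$ with probability at least $1/2$. Hence (R2) gives $\mathcal C\ge L/3-1$ with probability at least $1/2-o(1)$.

## IV. Communication on a chain

### A. Absence of a volume-law phase

At a prescribed value of $p_x$, Theorem 1 leaves room for an extensive capacity when $L\to\infty$ is taken before $T\to\infty$. On a chain this does not occur.

**Theorem 2.** *Consider the chain with $q\ge3$, any gate law $\nu$, and any $0<p_m\le1$.*

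*(a) For every $0<p_x<1$ there are $\alpha>0$ and $K<\infty$ such that, for all $L$, $T$ and $A$,*

$$\mathbb E\mathcal C\le KL\,T^{-\alpha},\qquad S(A)\le K|A|^{1-\alpha}.$$

*(b) For every $p_x$ in an open subset of $(0,1)$ of full measure, there are $\xi,K<\infty$ such that, for all $L$, $T$ and $A$,*

$$\Pr(\mathcal C>0)\le KL\,e^{-T/\xi},\qquad S(A)\le K.$$

The proof uses a local order parameter. Place the gates at the points $(x,t)$ with $x+t$ even, so that each wire is a diagonal step carrying one slot. The *source* of a slot is the gate just before it. Let $\Lambda_r(v)$ consist of the gates within sup-distance $r$ of a gate $v$, together with the slots between them. On the infinite brickwork, define

$$d_v^r=\sum_{e\text{ with source }v}\delta_e^{\Lambda_r(v)}\le4,\qquad m(r)=\mathbb E\,d_v^r\qquad(r\geq1).$$

By (2), $m$ is nonincreasing. It measures how strongly one measurement affects the coherence of a boundary at distance $r$.

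**Lemma 2.** *For every $q$, including $q=2$, we have $m(r)\to0$. For $q\ge3$, we have $m(r)=O(r^{-\alpha})$ for some $\alpha>0$.*

**Lemma 3.** *For $q\ge3$ and almost every $p_x$, we have $\liminf_{r\to\infty}r\,m(r)=0$.*

These lemmas are proved in Appendices A and B. Appendix C deduces Theorem 2.

### B. Qubits

The field $\mathbb F_2$ has no nontrivial multiplier, so Lemma 1 is unavailable for qubits. Weak monitoring supplies a partial substitute. A flow carries little information about nearby gates, so it cannot adapt to the rare regions where those gates scramble perfectly.

**Theorem 3.** *Consider the chain with $q=2$. Suppose that $\nu$ gives probability at least $\nu_0>0$ to the identity and to each of the two CNOTs. There is a constant $K$, depending only on $\nu_0$, such that for all $0<p_m\le1/2$ and $0<p_x<1$,*

$$\limsup_{L,T\to\infty}\frac{\mathbb E\mathcal C}L\le\frac K{\sqrt{\log(1/p_m)}},\qquad \limsup_{|A|\to\infty}\frac{S(A)}{|A|}\le\frac K{\sqrt{\log(1/p_m)}} .$$

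*Here $L$ and $T$ may diverge in any manner, and $L\ge2|A|$ is arbitrary in the second limit.*

The proof is in Appendix D.

## V. Discussion and outlook

Balancing the gain and loss of coherence does not, in these circuits, give Alice a stable coding phase on a chain. The analogy with a ferromagnet can be made explicit. Let $f^{\pm\pm}$ be the dimension of the space of flows with free ($+$) or zero ($-$) values at the input and at the output. Then

$$\mathcal C=f^{++}+f^{--}-f^{+-}-f^{-+},$$

which has the form of a surface tension. The random field that destroys it is the local imbalance between $X$ and $Z$ measurements.

### A. Generality

The proofs of Theorems 1 and 2 use only that Alice's operations are linear relations. She may therefore include scheduled CSS measurements, or the coherence-maintaining erasers of Ref. [6]. In this generality, Theorem 1 is false for $q=2$. If Alice measures the checks of a toric code at every step, weak monitoring leaves the logical qubits intact for a time exponential in the code distance.

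The case $q=4$ is itself a qubit circuit. It consists of CNOT gates that act $\mathbb F_4$-linearly on pairs of qubits, with both members of a pair measured together.

Phase gates and $Y$ measurements fall outside the ordered family (1). Our results therefore do not conflict with the quantum phases found in Ref. [6].

### B. Future directions

Three questions remain open. First, we have not shown that the exceptional set in Theorem 2(b) is empty. It may contain $p_x=1/2$, where we prove only the power laws of part (a). Second, we expect the capacity per site in Theorem 3 to vanish exactly, but have not proved this.

Third, the random-field Ising model does order in three dimensions [16]. This suggests that a planar array of qudits might keep a positive capacity density at the tip of the wedge. By Theorem 1, for $q\ge3$ such a phase could occupy only a null set of values of $p_x$, and its lifetime could not exceed $L^{1+o(1)}$.

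## Appendix A: Decay of the response

In Appendices A and B, $K$ and $c$ denote positive absolute constants whose values may change from line to line.

Write $\Lambda_r$ for the box around a fixed gate, and $|\Lambda_r|$ for its number of gates. The *annulus* $(a,b)$ consists of the gates of $\Lambda_b\setminus\Lambda_a$ and the slots between them. Let $\tau(a,b)$ be the rank between its inner and outer open legs. Trivially $\tau(a,b)\le Kb$.

For each $a<j<b$, the $O(j)$ slots joining $\Lambda_j$ to its complement form a cut of the annulus. These cuts are disjoint. For $q\ge3$ and $r\ge2$, applying Lemma 1 and (2) to the middle cut gives

$$\mathbb E\,\tau(a,a+3r)\le K(a+3r)\,m(r).\tag{A1}$$

Put $G_R=\dim B_{\Lambda_{5R}}$. By (R2), fixing the annulus $(2R,5R)$ confines $G_R$ to an interval of length $\tau(2R,5R)$. Let $\Sigma_R$ be the set of slots with source in $\Lambda_R$.

*Proof of Lemma 2.* Suppose that $r^\alpha m(r)$ is unbounded, where $0<\alpha\le1/2$. Taking record values, we find arbitrarily large $N$ with

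$$m(N)\ge N^{-\alpha},\qquad m(j)\le(N/j)^\alpha m(N)\quad(1\le j\le N).\tag{A2}$$

Set $R=\lfloor N/6\rfloor$ and $D=\sum_{v\in\Lambda_R}d_v^N$.

If $v,w\in\Lambda_R$ are at distance $h\ge3$, their boxes of radius $\lfloor(h-1)/2\rfloor\ge h/4$ are disjoint. By (2), independence and (A2),

$$\mathbb E\,d_v^Nd_w^N\le(4N/h)^{2\alpha}m(N)^2 .$$

The average of $4N/h$ over these pairs is at most an absolute constant $K_0\geq1$. The pairs with $h\le2$ contribute $O(\mathbb ED)$ to $\mathbb ED^2$, and $\mathbb ED\to\infty$. Jensen's inequality therefore gives

$$\operatorname{Var}D\le\big(K_0^{2\alpha}-1+o(1)\big)(\mathbb ED)^2 .$$

Fix $s>0$ and tilt $\Sigma_R$ by $u\in[0,s/R]$. By (4) and the Cauchy–Schwarz inequality,

$$|\mathbb E_uD-\mathbb ED|^2\le e^{Ks^2/\gamma}\operatorname{Var}D.$$

So $\mathbb E_uD\ge\frac12\mathbb ED$ once $\alpha$ is small enough in terms of $s$ and $\gamma$, and $N$ is large.

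For $v\in\Lambda_R$ we have $\Lambda_{5R}\subset\Lambda_N(v)$. The responses of $G_R$ to the slots of $\Sigma_R$ thus sum to at least $D$. The tilt does not affect the annulus $(2R,5R)$, so integrating (4) gives

$$c\,p_m\,s\,R\,m(N)\le\mathbb E_{s/R}G_R-\mathbb EG_R\le\mathbb E\,\tau(2R,5R).\tag{A3}$$

For $q\ge3$, (A1) and (A2) bound the right side by $KR\,m(N)$, with $K$ independent of $\alpha$. Choosing first $s$ large and then $\alpha$ small gives a contradiction. Hence $m(r)=O(r^{-\alpha})$.

For general $q$, suppose that $m_\infty=\lim m(r)>0$. Then $r^\alpha m(r)$ is unbounded for every $\alpha>0$. The right side of (A3) is at most $KR\le KR\,m(N)/m_\infty$, and the same contradiction follows. $\square$

## Appendix B: Faster decay for almost every bias

*Proof of Lemma 3.* The quantity $\dim B_{\Lambda_{2r}}$ lies between $0$ and $Kr$. By (2) and (4), the derivative of its mean in $p_x$ is at least $p_m|\Lambda_r|\,m(3r)$. Therefore

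$$\int_0^1r\,m(3r)\,dp_x\le K/p_m .$$

By Fatou's lemma, for almost every $p_x$ there are $M<\infty$ and an infinite set $\mathcal R$ of scales on which $r\,m(r)\le M$. Fix such a $p_x$.

**Step 1: an annulus has a uniformly positive chance of rank zero.** Let $r\in\mathcal R$ be large, and let $G$ be the dimension of the boundary space of the annulus $(r,10r)$. Fixing the annuli $(r,4r)$ and $(7r,10r)$ confines $G$ to an interval of length $\tau(r,4r)+\tau(7r,10r)$. By (A1), this length has mean at most $KM$.

Tilt the slots of the middle annulus $(4r,7r)$. They contain at least $r$ disjoint cuts, so Lemma 1 and (4) give

$$\partial_u\mathbb E_uG\ge p_mr\,\mathbb E_u\tau(r,10r).$$

Integrate over $0\le u\le s/r$ with $s=2KM/p_m$. Some $u$ in this range has $\mathbb E_u\tau(r,10r)\le1/2$, and hence $\Pr_u[\tau(r,10r)=0]\ge1/2$. Removing the tilt with (4) and the Cauchy–Schwarz inequality yields

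$$\Pr[\tau(r,10r)=0]\ge\theta>0,$$

where $\theta$ does not depend on $r$.

**Step 2: most slots are screened.** Choose large scales $r_1,\dots,r_J,R$ in $\mathcal R$, each at least $30$ times the previous one. For each $j$, place centres on a square grid of gates with spacing $22r_j$. Shift each grid by an independent uniform translation of the gate lattice.

A slot is *screened at level $j$* if its source is within $r_j/2$ of a level-$j$ centre, and the annulus $(r_j,10r_j)$ around that centre has rank zero. Let $\chi_e$ be the indicator that $e$ is screened at no level.

An annulus that can screen $e$ at level $j$ lies at distances between $r_j/2$ and $11r_j$ from the source of $e$. These ranges are disjoint for different $j$. The levels are therefore independent, and

$$\mathbb E\chi_e\le(1-c\theta)^J.$$

Now fix the shifts. The indicator $\chi_e$ does not depend on the slot $e$. Moreover, two slots cannot each affect the other's indicator. If they did, their distance would force the same level $j$ for both. One slot would then lie in a level-$j$ annulus and also within $r_j/2$ of a level-$j$ centre, which is impossible.

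It follows that the variables $\chi_e\sigma_e$ are orthogonal. Their sum $\Phi=\sum_{e\in\Sigma_R}\chi_e\sigma_e$ satisfies

$$\mathbb E\Phi^2\le KR^2(1-c\theta)^J/\gamma .$$

**Step 3: the response is small.** Every annulus that can screen a slot of $\Sigma_R$ lies in $\Lambda_{2R}$. By (R2), a screened slot has zero response in $\Lambda_{5R}$.

Let $G^0$ be the lower end of the interval containing $G_R$. Both $G^0$ and $\tau(2R,5R)$ depend only on the annulus $(2R,5R)$, which is independent of $\Phi$. Thus

$$|\Lambda_R|\,m(6R)\le\sum_{e\in\Sigma_R}\mathbb E[\chi_e\delta_e]=\mathbb E[(G_R-G^0)\Phi]\le\mathbb E\tau(2R,5R)\;\mathbb E|\Phi|.$$

By (A1), we conclude that

$$R\,m(6R)\le KM\gamma^{-1/2}(1-c\theta)^{J/2}.$$

Since $J$ is arbitrary, the lemma follows. $\square$

## Appendix C: Proof of Theorem 2

For the entanglement bounds we start from $|0\cdots0\rangle$. This closes the input legs with the zero subspace, and Lemma 1 applies to the resulting network.

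**Part (a).** Take $\alpha<1$ in Lemma 2. Cutting the circuit at its middle time, Lemma 1 and (2) give

$$\mathbb E\mathcal C=O\big(L\min(L,T)^{-\alpha}\big).$$

For $T\le L^2$ this is $O(LT^{-\alpha/2})$. For $T>L^2$, (6) gives $\mathbb E\mathcal C=O(LT^{-1/4})$.

For the entanglement, let $\Omega$ consist of the gates in the last $|A|$ steps that lie over $A$. Its output legs agree with $A$ up to two qudits. Its cut has $O(1)$ slots at each depth $j\le|A|$, and $O(|A|)$ slots at depth $|A|$. A slot at depth $j\ge4$ has a box of radius $\lfloor j/4\rfloor$ inside the circuit. Hence

$$S(A)=O\Big(\sum_{j\le|A|}j^{-\alpha}+|A|^{1-\alpha}\Big)=O(|A|^{1-\alpha}).$$

Decreasing $\alpha$ proves (a).

**Part (b).** We show that (b) holds whenever $r\,m(r)<\epsilon_0$ for some $r$, where $\epsilon_0$ is an absolute constant. Since $m(r)$ is a polynomial in $p_x$, this condition defines an open set. It has full measure by Lemma 3.

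If $L<6r$, each step measures all qudits with probability at least $p_m^{6r}$, and the claims are immediate. So assume $L,T\ge6r$. Partition the gate coordinates into a rectangular array of cells with sides between $2r$ and $4r$. Fix an ordering of all slots, and always perform twists in that order.

Let $\Omega$ be a union of cells, and let $e$ be a slot of its cut, with source $v$. The box $\Lambda_r(v)$ meets at most four cells. Its configuration just before $e$ is twisted depends only on the original configuration and on which of those cells belong to $\Omega$. There are therefore at most $16$ possibilities, each with the original law.

Call a cell *interior* if it is in neither the first nor the last row. Call it *good* if it is interior and every slot $e$ joining it to another cell has $\delta_e^{\Lambda_r(v)}=0$ in all these possibilities. All other cells are *bad*.

An interior cell is bad with probability $O(r\,m(r))$, and its status depends only on the cell and its eight neighbours. A self-avoiding path of $j$ interior cells, adjacent along sides or corners, contains at least $j/25$ cells with independent status. There are at most $8^j$ such paths from a given cell. For small $\epsilon_0$, the probability that one of them is entirely bad is at most $2^{-j}$.

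Let $\Omega$ be the cluster of bad cells containing the last row. Unless it reaches the first row, its cut separates input from output, and every slot of the cut touches a good cell. Lemma 1 then gives $\mathcal C=0$. This proves the bound on $\Pr(\mathcal C>0)$.

For the entanglement, move the endpoints of $A$ to cell boundaries, at a cost $O(r)$. Let $\Omega$ consist of the last-row cells over $A$, together with the bad cells joined to them by bad paths that avoid the last row. In Lemma 1, the only nonzero terms come from slots joining $\Omega$ to the remaining cells of the last row.

Such a cell at distance $j$ from $A$ touches $\Omega$ with probability $O(2^{-j})$. The exception is the event that $\Omega$ reaches the first row, whose probability vanishes as $T\to\infty$. Each cell contributes $O(r)$, so $S(A)=O(r)$. $\square$

## Appendix D: Proof of Theorem 3

Here $o(1)$ refers to $L,T\to\infty$ with all other parameters fixed.

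**Dual flows.** A *dual flow* obeys $(g^{-1})^{\mathsf T}$ at each gate, with the roles of the $X$ and $Z$ measurements in (1) exchanged. Dual flows describe the same circuit in the $X$ basis, so their boundary values form $B^\perp$.

The dot product of a flow and a dual flow is conserved through every gate and slot. At the input, this pairing has rank $\operatorname{rk}B=\mathcal C$. Now partition the qubits at any one time into sets $Q$. Let $V_Q$ and $V'_Q$ be the spaces of values taken on $Q$ by flows and dual flows. Conservation and subadditivity of rank give

$$\mathcal C\le\sum_Qn_Q,\qquad n_Q:=\min(\dim V_Q,\dim V_Q').\tag{D1}$$

**Blocks.** Fix $b\geq2$. Every $g\in GL_b(\mathbb F_2)$ is a nearest-neighbour CNOT circuit of depth at most $5b$ on a line [17]. It therefore fits in $\ell=10b$ brickwork layers.

Divide the ring into windows of $b$ qubits separated by single qubits, leaving $O(b)$ qubits over. Divide time into rows of $\ell$ steps. A *block* $Q$ is one window during one row, and $n_Q$ is evaluated at the start of that row.

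Let $U_Q$ be the list of gates touching the block. Different blocks have disjoint lists. For each $g$, fix a list $u_g$ that implements $g$ on the window and is the identity on gates that straddle its ends. Then

$$\Pr(U_Q=u_g)\ge\eta:=\nu_0^{(b+1)\ell}.$$

The block has $b(\ell+1)$ slots, counting those just before its first layer. Let $I_Q$ be the indicator that none of them is measured. From now on we use only blocks in the middle third of the circuit.

**A uniformly scrambling block.** We claim that

$$\operatorname*{avg}_{g}\ \mathbb E[I_Qn_Q\mid U_Q=u_g]\le1+o(1).\tag{D2}$$

When $I_Q=1$ and $U_Q=u_g$, the block is the single gate $g$, and the rest of the circuit does not depend on $g$. Let $W^+\subset\mathbb F_2^{2b}$ be the values taken on the block's legs by flows of the rest of the circuit. Let $W^-$ be the values of those flows that vanish at the circuit's input and output.

Write $\Gamma_g$ for the graph of $g$. Then $V_Q\cong W^+\cap\Gamma_g$. By conservation of the dot product, $V_Q'$ embeds in $(W^-)^\perp\cap\Gamma_{(g^{-1})^{\mathsf T}}$.

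A nonzero vector lies in $\Gamma_g$ for at most a fraction $1/(2^b-1)$ of all $g$. So a fixed subspace of dimension at most $b$ meets $\Gamma_g$ in mean dimension at most one. One of $W^-$ and $(W^-)^\perp$ has dimension at most $b$. The average of $n_Q$ over $g$ is therefore at most $1+\dim W^+/W^-$.

The last term is the rank between the block's legs and the circuit's boundary. It equals the increase in $\dim B$ when all the block's slots are switched from $Z$ to $X$. Switching them one at a time writes it as a sum of $b(\ell+1)$ responses.

Each response is evaluated with a bounded number of gates and slots prescribed, on an event whose probability is positive and independent of $L$ and $T$. By (2), its mean is at most a constant times $m(r)$, where $r\to\infty$ with $L$ and $T$. Lemma 2 now proves (D2).

**Removing the conditioning.** Given the circuit, sample $b$ independent uniform flows and $b$ independent uniform dual flows. Let $\mathcal M$ be the pattern of measurement locations and bases. Let $\Xi$ record the values of the samples at the input and just after each measurement. In bits,

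$$H(\Xi\mid\mathcal M)\le2b(L+p_mLT).$$

Let $Y_Q$ be the values of the samples on $Q$ at the start of its row. It is determined by $\Xi$, $\mathcal M$ and the gates of earlier rows.

Order all gates row by row, with each list $U_Q$ consecutive, and write $U_{<Q}$ for the gates preceding that list. Since $U_Q$ is independent of $(\mathcal M,U_{<Q})$, the chain rule for mutual information gives

$$\sum_Q\mathcal I(Y_Q,\mathcal M;U_Q)\le\sum_Q\mathcal I(\Xi;U_Q\mid\mathcal M,U_{<Q})\le H(\Xi\mid\mathcal M).$$

The average of $\iota_Q:=\mathcal I(Y_Q,\mathcal M;U_Q)$ over our blocks is thus $O(b^3p_m)+o(1)$. By Pinsker's inequality, conditioning on $U_Q=u_g$ changes the law of $(Y_Q,\mathcal M)$ by at most $\sqrt{\iota_Q/\eta}$ in total variation.

Let $\hat n_Q\le n_Q$ be the smaller of the dimensions spanned on $Q$ by the sampled flows and by the sampled dual flows. Then $I_Q\hat n_Q$ is a function of $(Y_Q,\mathcal M)$ with values in $[0,b]$. By (D2),

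$$\mathbb E[I_Q\hat n_Q]\le1+b\sqrt{\iota_Q/\eta}+o(1).$$

In a space of dimension at most $b$, the expected number of nonzero functionals vanishing on $b$ uniform vectors is at most one. Their span therefore has mean codimension at most one, and $\mathbb En_Q\le\mathbb E\hat n_Q+2$. Also $\Pr(I_Q=0)\le b(\ell+1)p_m$.

Insert these bounds in (D1), counting at most one for each qubit outside the windows. Averaging over the middle rows gives

$$\frac{\mathbb E\mathcal C}L\le\frac4b+O\big(b^2\sqrt{p_m/\eta}\big)+o(1).$$

Since $\eta=e^{-O(b^2)}$, we take $b=\lfloor c\sqrt{\log(1/p_m)}\rfloor$ with $c$ small in terms of $\nu_0$. This proves the capacity bound for small $p_m$. For the remaining $p_m$, it follows from $\mathcal C\le L$ by enlarging $K$.

**Entanglement.** Assume that $|A|$ is even, which costs at most one qubit. During the last $T'=\lceil\sqrt{|A|}\,\rceil$ steps, reconnect the gates that straddle the ends of $A$, so that $A$ and its complement become separate rings. This changes $O(T')$ relations of bounded size. By (R1), it changes the final entanglement by $O(T')$.

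After the change, the entanglement of $A$ is at most the capacity of a ring of $|A|$ qubits run for $T'$ steps. The capacity bound therefore gives the bound on $S(A)/|A|$. $\square$
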